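\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,stmaryrd,enumitem,cite}
\DeclarePairedDelimiter{\iv}{\llbracket}{\rrbracket}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\X}{\mathbb X}
\newcommand{\U}{\mathbb U}
\newcommand{\W}{\mathbb W}
\newcommand{\Sc}{\mathbb S}
\newcommand{\fe}{\mathsf f}
\newcommand{\ve}{\mathsf v}
\newcommand{\pe}{\mathsf p}
\newcommand{\eps}{\varepsilon}
\newcommand{\toG}{\xrightarrow{\Gamma}}
\newcommand{\tof}{\xrightarrow{f}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\title{Near-Maximal Tube MPC for Difference-of-Convex\\ Nonlinear Systems Without Configuration Constraints}
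\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study convex tube model predictive control for constrained difference-of-convex systems with parametric and additive uncertainty. Badalamenti et al.\ recently proved recursive feasibility and convergence for a scheme whose cross-sections must keep a fixed face configuration. We show that this hypothesis can be dropped. It is replaced by linear inequalities between the facet offsets and a set of free points. The resulting convex program keeps both guarantees on a feasible region that contains the original one, and it can be tuned to converge exponentially. Under a strict invariance condition, an explicit template with $O(\eps^{-(n-1)})$ facets and points brings the feasible region within $\eps$ of the maximal robust control invariant set of the convexified dynamics in $\R^n$. This order is optimal for templates chosen independently of the system. Configuration-constrained templates chosen in this way need at least $\eps^{-(2n-3)}$ vertices, up to logarithms, whatever the horizon. A cellwise variant also removes the convexification error: with suitable reference points, it recovers every convex robust control tube of the nonlinear system that has a positive margin and ends in an invariant set.
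\end{abstract}

\noindent\textit{Keywords:} Nonlinear predictive control; Robust control; Invariant sets; Polytopic approximation; Convex optimization.

\section{Introduction}

Tube model predictive control (MPC) enforces constraints under uncertainty by optimizing a sequence of sets that contains every possible state trajectory~\cite{Langson,BM}. Such a controller can be used only on its feasible region. Two approximations determine the size of this region: the model used to propagate the sets, and the family from which the sets are drawn.

For nonlinear systems, difference-of-convex (DC) decompositions supply a convenient model. Linearizing the concave part of each bound gives a convex difference inclusion, for which invariance of a polytope can be checked at its vertices~\cite{FAC10,FAC12}, as in the linear case~\cite{GC}. DC bounds have also been used in tube MPC with successive linearization~\cite{DC22,LC25}.

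As for the sets, a vertex test needs both the facets and the vertices of a variable polytope. Configuration-constrained tube MPC (CC-TMPC)~\cite{VMH24} obtains both by confining the facet offsets to a cone on which the vertices are linear in the offsets. Badalamenti, Borja-Conde, Fele, Alamo and Limon~\cite{source} combined this parameterization with DC bounds. Their main result~\cite[Thm.~11]{source} states that the resulting convex program is recursively feasible and that the tube converges to a target robust control invariant (RCI) set. It gives no convergence rate and no estimate of the feasible region. Houska, M\"uller and Villanueva~\cite{HMV26} then showed that some configuration-constrained templates approximate all compact convex sets to a prescribed accuracy, so that one template can be reused for all systems of a given dimension. Their construction averages over all maximal configurations of a facet matrix, and they note that it can be expensive from dimension three on.

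This paper removes the configuration constraint. A cross-section only has to lie in the convex hull of the points at which the dynamics are tested, and a sparse system of linear inequalities guarantees this for all offsets. For state dimension $n$, we obtain the following results.
\begin{enumerate}[label=(\alph*)]
\item The conclusions of~\cite[Thm.~11]{source} hold on a feasible region that contains the one in~\cite{source}. If some set is invariant with a margin, this region is within $\eps$ of the maximal RCI set of the convexified model, for an explicit template of size $O(\eps^{-(n-1)})$. With a horizon of order $\log(1/\eps)$, convergence is exponential at a rate independent of $\eps$ (Theorem~\ref{thm:main}).
\item Subdividing the cross-sections makes the convexification error arbitrarily small, and each control step remains a convex program (Theorem~\ref{thm:true}).
\item For templates fixed before the system is known, the order in (a) is optimal. For $n\ge3$, no configuration-constrained template attains it, including those of~\cite{HMV26} (Theorem~\ref{thm:lower}).
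\end{enumerate}
We also give two examples in which the scheme of~\cite{source} has no admissible target, while ours recovers the whole state constraint set, exactly or in the limit.

Several ingredients come from earlier work. The terminal condition is that of~\cite{tracking,source}, and exponential weighting of the cost goes back to~\cite{AM}. Approximating a maximal invariant set by contractive sets is a standard device~\cite{BM}. Deciding whether a polytope given by facets lies in one given by vertices is coNP-complete~\cite{FO}, and linear sufficient conditions of a different kind appear in~\cite{ST}. Our first example adapts an obstruction found by Chon\'e and Le Meur~\cite{CLM} for convex finite elements, where relaxing convexity is also known to restore convergence~\cite{MO}. Bounds on a nonlinearity over the cells of a partition are used in~\cite{VOPH} for nonconvex Lyapunov function design and in~\cite{WMC} for verification.

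Section~\ref{sec:problem} describes the systems and templates. Section~\ref{sec:convex} develops the propagation certificate, and Section~\ref{sec:mpc} analyzes the controller. Section~\ref{sec:examples} contains the examples and the lower bounds, and Section~\ref{sec:concl} concludes.

\textit{Notation}: $\|\cdot\|$ is the Euclidean norm, $\B$ is its closed unit ball, and $\|z\|_Q^2=z^\top Qz$. Sums of sets are Minkowski sums. The support function of a compact set $K$ is $\sigma_K(c)=\max_{x\in K}c^\top x$. We write $\conv$, $\ri$ and $\operatorname{vert}$ for the convex hull, relative interior and vertex set. For a vector $a$, $[-a,a]$ is the segment with endpoints $\pm a$. The unit simplex in $\R^\ve$ is $\Delta^{\ve-1}$, with vertices $e_j$, and $\iv{i,k}=\{i,\dots,k\}$.

\section{Problem Formulation}\label{sec:problem}

We first describe the dynamics and their convex envelopes. We then identify the largest region on which a controller based on a given envelope can operate, and introduce the templates.

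\subsection{Uncertain Nonlinear Systems and Their Envelopes}

As in~\cite{source}, the system is
\begin{equation}\label{eq:sys}
x_{t+1}=f(x_t,u_t,\theta_t)+w_t,\qquad \theta_t\in\Theta,\quad w_t\in\W,
\end{equation}
subject to $x_t\in\X\subset\R^n$ and $u_t\in\U\subset\R^{n_u}$. All four sets are nonempty, compact and convex, and $\Theta$ is a polytope with $\pe$ vertices. Let $D$ be the diameter of $\X$. We assume that $f=g-h$, where the components of $g$ and $h$ are continuous and convex on $\mathcal Z=\X\times\U\times\Theta$.

\begin{defn}[Envelope]
An \emph{envelope} assigns to each $(x,u)\in\X\times\U$ a compact convex set $\Gamma(x,u)\supseteq f(x,u,\Theta)+\W$, in such a way that $(x,u)\mapsto\sigma_{\Gamma(x,u)}(c)$ is continuous and convex for every $c\in\R^n$.
\end{defn}

Comparing support functions shows that, for convex weights $\pi_i$,
\begin{equation}\label{eq:cdi}
\Gamma\Big(\sum_i\pi_ix_i,\sum_i\pi_iu_i\Big)\subseteq\sum_i\pi_i\Gamma(x_i,u_i).
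\end{equation}
For a reference point $\bar z\in\ri\mathcal Z$, let $g^L$ and $h^L$ be componentwise affine minorants of $g$ and $h$ that are exact at $\bar z$. The box
\[
R(z;\bar z)=\{p\in\R^n\mid g^L(z)-h(z)\le p\le g(z)-h^L(z)\}
\]
contains $f(z)$. The next lemma restates the directional bounds of~\cite{FAC10,source} in terms of sets.

\begin{lem}\label{lem:env}
Let $\Theta$ be the union of finitely many polytopes $\Theta_s$, and let $\bar z_s\in\ri\mathcal Z$. Then
\begin{equation}\label{eq:env}
\Gamma(x,u)=\conv\Big(\bigcup_s\ \bigcup_{\theta\in\operatorname{vert}\Theta_s}R\big((x,u,\theta);\bar z_s\big)\Big)+\W
\end{equation}
is an envelope.
\end{lem}

\begin{proof}
The support function of $R(z;\bar z)$ at $c$ is
\[
\sum_{c_i\ge0}c_i\big(g_i(z)-h_i^L(z)\big)+\sum_{c_i<0}|c_i|\big(h_i(z)-g_i^L(z)\big).
\]
It is continuous and convex in $z$, and finite maxima preserve both properties. It also bounds $c^\top f(z)$ from above, and its maximum over $\theta\in\Theta_s$ is attained at a vertex. Hence $c^\top(f(x,u,\theta)+w)\le\sigma_{\Gamma(x,u)}(c)$ for all $c$, $\theta\in\Theta$ and $w\in\W$.
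\end{proof}

The model of~\cite{source} is \eqref{eq:env} with a single piece $\Theta_1=\Theta$.

\subsection{Robust Control Tubes and the Maximal Invariant Set}

Write $X\toG X^+$ if $X\subseteq\X$ and every $x\in X$ admits $u\in\U$ with $\Gamma(x,u)\subseteq X^+$. Define $X\tof X^+$ in the same way, with $f(x,u,\Theta)+\W$ in place of $\Gamma(x,u)$. The first relation implies the second.

\begin{defn}[Tubes and invariant sets]
Sets with $X_k\tof X_{k+1}$ form a \emph{robust control tube}. A set $X$ is \emph{RCI} if $X\tof X$, and \emph{$\Gamma$-RCI} if $X\toG X$. The union of all $\Gamma$-RCI sets is denoted by $\X_\infty$.
\end{defn}

The definition of $\X_\infty$ restricts neither the shape of the sets nor the feedback law. It is therefore the natural benchmark for a controller based on $\Gamma$. We need two familiar properties of convex difference inclusions (cf.~\cite{FAC12}).

\begin{lem}\label{lem:mink}
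If $X_0\toG X_0^+$, $X_1\toG X_1^+$ and $\alpha\in[0,1]$, then
\[
(1-\alpha)X_0+\alpha X_1\toG(1-\alpha)X_0^++\alpha X_1^+.
\]
Moreover, $\X_\infty$ is compact, convex and $\Gamma$-RCI.
\end{lem}

\begin{proof}
The first claim follows from \eqref{eq:cdi} and convexity of $\X$ and $\U$. A union of $\Gamma$-RCI sets is $\Gamma$-RCI. By the first claim, $(1-\alpha)\X_\infty+\alpha\X_\infty$ is $\Gamma$-RCI, so it lies in $\X_\infty$, which is thus convex. Let $x_i\in\X_\infty$ tend to $x$, and choose $u_i\in\U$ with $\Gamma(x_i,u_i)\subseteq\X_\infty$. For a limit point $u$ of the $u_i$, continuity of the support functions places $\Gamma(x,u)$ in the closure of $\X_\infty$. This closure is therefore $\Gamma$-RCI and equals $\X_\infty$.
\end{proof}

\subsection{Cover Templates}

Cross-sections have the form $X(y)=\{x\mid Fx\le y\}$, where $F\in\R^{\fe\times n}$ is fixed and its rows $F_l$ are scaled to unit norm. CC-TMPC requires a \emph{configuration triple} $\langle F,E,\{W_j\}_{j=1}^\ve\rangle$. The only property of such a triple that we use is
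\begin{equation}\label{eq:cc}
X(y)=\conv\{W_1y,\dots,W_\ve y\}\qquad\text{for all }y\in\mathcal E:=\{y\mid Ey\le0\}.
\end{equation}
We work with a weaker structure.

\begin{defn}[Cover template]
A \emph{cover template} consists of $F$ and index sets $J_1,\dots,J_\ve\subseteq\iv{1,\fe}$ such that the cones $C_j=\operatorname{cone}\{F_l^\top\mid l\in J_j\}$ cover $\R^n$. It has \emph{mesh} $\delta\in[0,\pi/2)$ if there are unit vectors $c_j$ with $F_lc_j\ge\cos\delta$ for all $j$ and all $l\in J_j$.
\end{defn}

The cones may overlap, and no vertex enumeration is needed to construct them. For example, take an integer $m>\sqrt{n-1}$ and divide each facet of $[-1,1]^n$ into $m^{n-1}$ equal cubes. Let the rows of $F$ be the normalized corners of these cubes, and let $J_j$ list the corners of the $j$th cube. Each corner is at distance $\sqrt{n-1}/m$ from the center of its cube, and each center has norm at least one. This \emph{grid template} therefore has
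\begin{equation}\label{eq:grid}
\ve=2nm^{n-1},\qquad \fe\le2n(m+1)^{n-1},\qquad \sin\delta=\sqrt{n-1}/m .
\end{equation}
Every configuration triple also gives a cover template of the same size.

\begin{lem}\label{lem:induced}
Suppose that \eqref{eq:cc} holds. Fix $\bar y\in\ri\mathcal E$ and put $J_j=\{l\mid F_lW_j\bar y=\bar y_l\}$. These sets define a cover template, and for all $y\in\mathcal E$,
\begin{equation}\label{eq:linear}
F_lW_jy=y_l\quad(l\in J_j),\qquad\quad \sigma_{X(y)}(c)=c^\top W_jy\quad(c\in C_j).
\end{equation}
\end{lem}

\begin{proof}
Any $c\in\R^n$ is maximized over $X(\bar y)$ at some $W_j\bar y$, and linear programming duality gives $c\in C_j$. For $l\in J_j$, the linear function $y\mapsto y_l-F_lW_jy$ is nonnegative on $\mathcal E$ and vanishes at a relative interior point. Hence it vanishes on $\mathcal E$. The point $W_jy\in X(y)$ thus maximizes every generator of $C_j$ over $X(y)$, which gives the second identity.
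\end{proof}

\section{Convex Reformulation Without Configuration Constraints}\label{sec:convex}

We say that $\mathbf v=(v_1,\dots,v_\ve)$, with $v_j\in\R^n$, \emph{dominates} $y$ if
\begin{equation}\label{eq:dom}
F_lv_j\ge y_l\qquad\text{for all }j\in\iv{1,\ve},\ l\in J_j .
\end{equation}
These linear inequalities replace $Ey\le0$. The points $v_j$ need not belong to $X(y)$, and the face structure of $X(y)$ is arbitrary.

\begin{lem}\label{lem:contain}
If $\mathbf v$ dominates $y$, then $c^\top x\le c^\top v_j$ for all $x\in X(y)$ and $c\in C_j$. Consequently, $X(y)\subseteq\conv\{v_1,\dots,v_\ve\}$.
\end{lem}

\begin{proof}
Write $c=\sum_{l\in J_j}\nu_lF_l^\top$ with $\nu_l\ge0$. Then $c^\top x\le\sum_l\nu_ly_l\le c^\top v_j$. Since the cones cover $\R^n$, no hyperplane strictly separates $x$ from the convex hull of the $v_j$.
\end{proof}

Domination loses little accuracy, even for sets that are flat or nonsmooth. For a nonempty compact set $K$, let $y(K)$ be the vector with entries $\sigma_K(F_l^\top)$, so that $K\subseteq X(y(K))$.

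\begin{lem}\label{lem:approx}
Let the template have mesh $\delta$, and let $K\subseteq\X$ be nonempty and compact. Then $y(K)$ is dominated by points $v_j\in K+(D\tan\delta)\B$.
\end{lem}

\begin{proof}
Let $x_j$ maximize $c_j^\top x$ over $K$, and put $v_j=x_j+(D\tan\delta)c_j$. For $l\in J_j$, write $F_l^\top=(\cos\varphi)c_j+b$ with $0\le\varphi\le\delta$, $b\perp c_j$ and $\|b\|=\sin\varphi$. Every $x\in K$ satisfies $c_j^\top(x-x_j)\le0$, so
\[
F_l(x-x_j)\le D\sin\varphi\le D\tan\delta\cos\varphi=F_l(v_j-x_j).
\]
Thus $\sigma_K(F_l^\top)\le F_lv_j$.
\end{proof}

\subsection{Propagation Certificates}

Attach an input $u_j$ to each point $v_j$, collect the inputs in $\mathbf u$, and let $\xi=(y,\mathbf v,\mathbf u)$. Define
\begin{equation}\label{eq:S}
\Sc(\Gamma)=\big\{(\xi,y^+)\ \big|\ \eqref{eq:dom}\text{ holds},\ \ v_j\in\X,\ u_j\in\U,\ \Gamma(v_j,u_j)\subseteq X(y^+)\ \text{ for all }j\big\}.
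\end{equation}
Each inclusion amounts to the $\fe$ convex inequalities $\sigma_{\Gamma(v_j,u_j)}(F_l^\top)\le y_l^+$. Hence $\Sc(\Gamma)$ is closed and convex. The certificate of~\cite{source} is the subset obtained by adding the constraints $v_j=W_jy$ and $Ey\le0$.

Different parts of a cross-section may also use different envelopes. A \emph{subdivision} is a finite family of finite sets $\Lambda_i\subset\Delta^{\ve-1}$, called \emph{cells}, whose convex hulls cover all points of $\Delta^{\ve-1}$ with at most $n+1$ nonzero entries. Its \emph{size} is the largest $\ell_1$-diameter of a cell. Fine triangulations of the faces of dimension at most $n$ give subdivisions of arbitrarily small size.

Give each cell an envelope $\Gamma_i$, let $\mathbf u$ now collect inputs $u_{i,\lambda}$ for $\lambda\in\Lambda_i$, and write $v(\lambda)=\sum_j\lambda_jv_j$. The cellwise version of \eqref{eq:S} is the closed convex set
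\begin{equation}\label{eq:Scell}
\left\{(\xi,y^+)\ \middle|\
\begin{aligned}
&\eqref{eq:dom}\text{ holds},\quad v_j\in\X\ \text{ for all }j,\\
&u_{i,\lambda}\in\U,\quad \Gamma_i(v(\lambda),u_{i,\lambda})\subseteq X(y^+)\ \text{ for all }i\text{ and }\lambda\in\Lambda_i
\end{aligned}\right\}.
\end{equation}
The single cell $\{e_1,\dots,e_\ve\}$ gives back \eqref{eq:S}. We call any closed convex subset of \eqref{eq:Scell} a \emph{certificate}.

\begin{prop}\label{prop:sound}
Let $(\xi,y^+)$ belong to a certificate, and let $x\in X(y)$. There are a cell $\Lambda_i$ and convex weights $\pi_\lambda$ with $x=\sum_{\lambda\in\Lambda_i}\pi_\lambda v(\lambda)$. For every such choice, the input
\begin{equation}\label{eq:law}
u=\sum_{\lambda\in\Lambda_i}\pi_\lambda u_{i,\lambda}
\end{equation}
lies in $\U$ and satisfies $\Gamma_i(x,u)\subseteq X(y^+)$. In particular, $X(y)\tof X(y^+)$.
\end{prop}

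\begin{proof}
By Lemma~\ref{lem:contain} and Carath\'eodory's theorem, $x=v(\lambda^*)\in\X$ for some $\lambda^*\in\Delta^{\ve-1}$ with at most $n+1$ nonzero entries. Then $\lambda^*\in\conv\Lambda_i$ for some $i$, which provides the weights. The remaining claims follow from \eqref{eq:cdi} and convexity of $\U$ and $X(y^+)$.
\end{proof}

\section{Nonlinear Tube MPC for Regulation}\label{sec:mpc}

Fix a cover template, a subdivision and a horizon $N\ge0$. Let $\Sc_0,\Sc_1,\dots$ be certificates with $\Sc_k=\Sc_N$ for $k\ge N$. Our main case is the \emph{stationary design}, in which $\Sc_k=\Sc(\Gamma)$ for all $k$. It gives a time-invariant state feedback. Dependence on $k$ is needed only in Section~\ref{sec:true}.

A \emph{target} is any $\xi^\circ=(y^\circ,\mathbf v^\circ,\mathbf u^\circ)$ with $(\xi^\circ,y^\circ)\in\Sc_N$. The set $X(y^\circ)$ contains a value of an envelope, so it is nonempty, and it is RCI by Proposition~\ref{prop:sound}. Choose
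\begin{equation}\label{eq:weights}
\gamma\in[0,1),\qquad \beta\in(\gamma^2,1],\qquad Q,P\succ0,\qquad Q+(\gamma^2/\beta)P\preceq P .
\end{equation}
For $\beta=1$, this is the condition imposed in~\cite{source}. At time $t$ and state $x$, the controller solves
\begin{subequations}\label{eq:mpc}
\begin{align}
\min_{\xi_0,\dots,\xi_N}\quad&\sum_{k=0}^{N-1}\beta^{-k}\|\xi_k-\xi^\circ\|_Q^2+\beta^{-N}\|\xi_N-\xi^\circ\|_P^2\\
\text{s.t.}\quad&Fx\le y_0,\\
&(\xi_k,y_{k+1})\in\Sc_{t+k},\quad k\in\iv{0,N},\label{eq:tube}
\end{align}
\end{subequations}
where $y_{N+1}:=\gamma y_N+(1-\gamma)y^\circ$. The constraints are closed and convex and the cost is strongly convex. Thus a feasible instance has a unique minimizer. Let $\X_N$ be the set of states for which \eqref{eq:mpc} is feasible at $t=0$.

\subsection{Implicit Terminal Condition}

The shift argument of~\cite{tracking,source} uses only convexity of the certificate, so it carries over.

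\begin{lem}\label{lem:shift}
Let $\xi_0,\dots,\xi_N$ satisfy \eqref{eq:tube} at time $t$, with cost $V$. Put $\hat\xi_k=\xi_{k+1}$ for $k<N$ and $\hat\xi_N=\gamma\xi_N+(1-\gamma)\xi^\circ$. This sequence satisfies \eqref{eq:tube} at time $t+1$, has $\hat y_0=y_1$, and has cost
\[
\hat V\le\beta\big(V-\|\xi_0-\xi^\circ\|_Q^2\big).
\]
\end{lem}

\begin{proof}
We have $\hat y_k=y_{k+1}$ for $k\in\iv{0,N}$, so the constraints with $k<N$ are inherited. For $k=N$,
\[
\big(\hat\xi_N,\gamma\hat y_N+(1-\gamma)y^\circ\big)=\gamma(\xi_N,y_{N+1})+(1-\gamma)(\xi^\circ,y^\circ)\in\Sc_N .
\]
With $d_k=\xi_k-\xi^\circ$, reindexing the cost gives
\[
\beta^{-1}\hat V+\|d_0\|_Q^2=\sum_{k=0}^{N-1}\beta^{-k}\|d_k\|_Q^2+\beta^{-N}\|d_N\|^2_{Q+(\gamma^2/\beta)P},
\]
and the right-hand side is at most $V$ by \eqref{eq:weights}.
\end{proof}

\subsection{Closed-Loop Properties and Feasible Region}

Let $\xi_k^*(t)$ and $\mathcal O_t$ be the minimizer and the optimal value of \eqref{eq:mpc} at time $t$ and state $x_t$. The applied input $u_t$ is any interpolation \eqref{eq:law} for $\xi=\xi_0^*(t)$ and $x=x_t$. We can now state the main result.

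\begin{thm}\label{thm:main}
Assume \eqref{eq:weights}, and let $\xi^\circ$ be any target. For every $x_0\in\X_N$ and every realization of the uncertainty:
\begin{enumerate}[label=(\roman*)]
\item Problem \eqref{eq:mpc} is feasible, $x_t\in\X$ and $u_t\in\U$ for all $t\ge0$.
\item $\mathcal O_t\to0$, and $\xi_k^*(t)\to\xi^\circ$ for all $k\in\iv{0,N}$. Moreover,
\[
\dist(x_t,X(y^\circ))^2\le C\,\mathcal O_t\le C\beta^t\mathcal O_0,
\]
where $C$ depends only on $F$ and $Q$.
\end{enumerate}
For the stationary design, the following also hold.
\begin{enumerate}[label=(\roman*),start=3]
\item Let the template be induced by a configuration triple, and let $\xi^\circ=(y^\circ,\{W_jy^\circ\},\mathbf u^\circ)$ for a target $(y^\circ,\mathbf u^\circ)$ of~\cite{source}. Then $\X_N$ contains the feasible region of~\cite{source} for the same $\Gamma$, $N$ and $\gamma$.
\item Suppose that $\widehat K+\rho\B\toG\widehat K$ for some nonempty compact convex set $\widehat K$ and some $\rho>0$. Let the template have mesh $\delta$, and let $\gamma\ge\gamma_0:=1-\rho/(2D)$. Then
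\begin{equation}\label{eq:gap}
\X_N\subseteq\X_\infty\subseteq\X_N+\frac{2D^2}{\rho}\max\big\{\tan\delta,\ (1-\gamma)\gamma_0^N\big\}\,\B .
\end{equation}
\end{enumerate}
\end{thm}

\begin{proof}
(i) Suppose that \eqref{eq:mpc} is feasible at time $t$. Proposition~\ref{prop:sound} gives $x_t\in\X$, $u_t\in\U$ and $x_{t+1}\in X(y_1^*(t))$. By Lemma~\ref{lem:shift}, the shifted minimizer is feasible at time $t+1$.

(ii) Let $d_k(t)=\xi_k^*(t)-\xi^\circ$, and let $\hat V_t$ be the cost of the shifted minimizer. Then
\begin{equation}\label{eq:descent}
\mathcal O_{t+1}\le\hat V_t\le\beta\big(\mathcal O_t-\|d_0(t)\|_Q^2\big).
\end{equation}
Hence $\mathcal O_t\le\beta^t\mathcal O_0$, which proves the limits when $\beta<1$.

When $\beta=1$, \eqref{eq:descent} shows that $\mathcal O_t$ converges, that $d_0(t)\to0$, and that $\hat V_t-\mathcal O_{t+1}\to0$. By strong convexity, the squared distance from a feasible point to the minimizer is at most a fixed multiple of its excess cost. Thus $d_{k+1}(t)-d_k(t+1)\to0$ for $k<N$. Induction on $k$ gives $d_k(t)\to0$ for all $k$, so $\mathcal O_t\to0$.

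Hoffman's lemma~\cite{Hoffman} provides a constant $H_F$ such that $\dist(x,X(y))\le H_F\|\max\{Fx-y,0\}\|$ whenever $X(y)\ne\emptyset$. Since $Fx_t\le y_0^*(t)$, we get $\dist(x_t,X(y^\circ))\le H_F\|d_0(t)\|$. Finally, $\|d_0(t)\|_Q^2\le\mathcal O_t$ by \eqref{eq:descent}.

(iii) Take a feasible solution of the problem in~\cite{source}, and set $v_j=W_jy_k$ at stage $k$. These points dominate $y_k$ by Lemma~\ref{lem:induced}. All other constraints of \eqref{eq:mpc} are among those of~\cite{source}.

(iv) Let $x\in\X_N$. Proposition~\ref{prop:sound} gives an input with $\Gamma(x,u)\subseteq X(y_1)$, and Lemma~\ref{lem:shift} gives $X(y_1)\subseteq\X_N$. So $\X_N$ is $\Gamma$-RCI, which proves the first inclusion. For the second, put
\[
\alpha_0=\frac{2D}{\rho}\max\big\{\tan\delta,\ (1-\gamma)\gamma_0^N\big\}.
\]
We must show that $\X_\infty\subseteq\X_N+\alpha_0D\B$. This is immediate if $\alpha_0\ge1$, since $\X_N\supseteq X(y^\circ)\neq\emptyset$. Assume that $\alpha_0<1$.

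For $\alpha\in[0,1]$, let $K(\alpha)=(1-\alpha)\X_\infty+\alpha\widehat K$. By Lemma~\ref{lem:mink} and the definition of $D$,
\begin{equation}\label{eq:Kalpha}
K(\alpha)+\alpha\rho\B\toG K(\alpha),\qquad\quad K(\alpha)\subseteq K(\alpha')+|\alpha'-\alpha|D\,\B .
\end{equation}
For $k\in\iv{0,N}$, define
\[
\alpha_k=\min\{1,\alpha_0\gamma_0^{-k}\},\qquad K_k=K(\alpha_k)+\tfrac12\alpha_k\rho\B\subseteq\X,\qquad y_k=y(K_k).
\]
Since $D\tan\delta\le\alpha_k\rho/2$, Lemma~\ref{lem:approx} gives points $v_{k,j}\in K(\alpha_k)+\alpha_k\rho\B$ that dominate $y_k$. By \eqref{eq:Kalpha}, they lie in $\X$ and admit inputs $u_{k,j}\in\U$ with $\Gamma(v_{k,j},u_{k,j})\subseteq K(\alpha_k)$. To verify \eqref{eq:tube}, it remains to check that $K(\alpha_k)\subseteq X(y_{k+1})$.

Let $k<N$. Since $\alpha_k\ge\gamma_0\alpha_{k+1}$, we have $(\alpha_{k+1}-\alpha_k)D\le\alpha_{k+1}\rho/2$. Then \eqref{eq:Kalpha} gives $K(\alpha_k)\subseteq K_{k+1}\subseteq X(y_{k+1})$.

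Let $k=N$. Both $K_N$ and $X(y^\circ)$ are nonempty subsets of $\X$, so $y_N-y^\circ\le D\mathbf 1$. The definition of $\alpha_0$ and the bound $\gamma\ge\gamma_0$ give $(1-\gamma)D\le\alpha_N\rho/2$. Therefore
\[
y_{N+1}=y_N-(1-\gamma)(y_N-y^\circ)\ \ge\ y_N-\tfrac12\alpha_N\rho\mathbf 1=y(K(\alpha_N)).
\]

Thus \eqref{eq:tube} holds, and $K(\alpha_0)\subseteq X(y_0)\subseteq\X_N$. By \eqref{eq:Kalpha}, $\X_\infty=K(0)\subseteq K(\alpha_0)+\alpha_0D\B$.
\end{proof}

\begin{rem}\label{rem:size}
The set $\widehat K$ does not enter the controller and need not be related to the target. A target exists as soon as $D\tan\delta\le\rho$, by Lemma~\ref{lem:approx} applied to $\widehat K$. For fixed $n$, $D$ and $\rho$, the grid template \eqref{eq:grid} makes the gap in \eqref{eq:gap} at most $\eps$ with
\[
\fe,\ve=O(\eps^{-(n-1)}).
\]
One option is $N=0$ with $1-\gamma$ of order $\eps$. Another is $N=O(\log(1/\eps))$ with $\beta=\gamma=\gamma_0$ and $P=Q/(1-\gamma_0)$. In the second case, the exponential rate does not depend on $\eps$.
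\end{rem}

\subsection{Removing the Convexification Error}\label{sec:true}

If $f$ is affine in $(x,u)$ for each $\theta$, then $\conv f(x,u,\Theta)+\W$ is an envelope, and $\X_\infty$ is the maximal RCI set of \eqref{eq:sys} itself. For other systems, a single envelope can be conservative at every mesh. Cellwise certificates remove this loss for tubes with convex cross-sections.

Fix $\tau>0$ and a subdivision of size at most $\tau$. Choose a finite set $\mathcal N\subset\ri(\X\times\U)$ that has a point within $\tau$ of each point of $\X\times\U$. Write $\Theta$ as a finite union of polytopes $\Theta_s\subseteq\bar\theta_s+\tau\B$ with $\bar\theta_s\in\ri\Theta$. For $\nu\in\mathcal N$, let $\Gamma^\nu$ be the envelope \eqref{eq:env} with $\bar z_s=(\nu,\bar\theta_s)$.

\begin{thm}\label{thm:true}
Let the components of $g$ and $h$ be $L$-Lipschitz on $\mathcal Z$, and let the template have mesh $\delta$. Let $\eta>0$ satisfy
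\[
D\tan\delta\le\eta/2,\qquad 4L\sqrt n\,(D+1)\tau\le\eta/2 .
\]
Suppose that nonempty compact convex sets $K_0,\dots,K_N$ and $K_{N+1}=K_N$ satisfy $K_k+\eta\B\tof K_{k+1}$ for $k\in\iv{0,N}$. Then there are certificates $\Sc_0,\dots,\Sc_N$ of the form \eqref{eq:Scell}, with envelopes from $\{\Gamma^\nu\}_{\nu\in\mathcal N}$, and a target such that, for every $\gamma\in[0,1)$,
\[
K_0\subseteq\X_N,\qquad X(y^\circ)\subseteq K_N+\eta\B .
\]
\end{thm}

\begin{proof}
At a point $\bar z\in\ri\mathcal Z$, a subgradient of an $L$-Lipschitz convex function has slope at most $L$ along $\mathcal Z$. Each component of $g-g^L$ and $h-h^L$ therefore lies in $[0,2L\|z-\bar z\|]$, and
\begin{equation}\label{eq:boxerr}
R(z;\bar z)\subseteq f(z)+2L\sqrt n\,\|z-\bar z\|\,\B .
\end{equation}
Put $y_k=y(K_k+\frac\eta2\B)$ for $k\in\iv{0,N+1}$, and fix $k\le N$. By Lemma~\ref{lem:approx}, $y_k$ is dominated by points $v_j$ in the convex set $K_k+\eta\B\subseteq\X$.

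For each cell $\Lambda_i$, pick $\lambda^i\in\Lambda_i$ and let $x^i=v(\lambda^i)\in K_k+\eta\B$. There is $u^i\in\U$ with $f(x^i,u^i,\Theta)+\W\subseteq K_{k+1}$. Set $u_{i,\lambda}=u^i$ for all $\lambda\in\Lambda_i$. Set $\Gamma_i=\Gamma^\nu$ for some $\nu\in\mathcal N$ within $\tau$ of $(x^i,u^i)$. These choices define $\xi_k$ and $\Sc_k$.

Let $\lambda\in\Lambda_i$, $\theta\in\operatorname{vert}\Theta_s$ and $z=(v(\lambda),u^i,\theta)$. Since $\|v(\lambda)-x^i\|\le D\tau$,
\[
\|z-\bar z_s\|\le(D+2)\tau,\qquad \|f(z)-f(x^i,u^i,\theta)\|\le2L\sqrt n\,D\tau .
\]
Together with \eqref{eq:boxerr}, this gives
\[
R(z;\bar z_s)+\W\subseteq K_{k+1}+4L\sqrt n\,(D+1)\tau\B\subseteq X(y_{k+1}).
\]
Taking convex hulls yields $\Gamma_i(v(\lambda),u^i)\subseteq X(y_{k+1})$, so $(\xi_k,y_{k+1})\in\Sc_k$.

As $y_{N+1}=y_N$, the vector $\xi^\circ=\xi_N$ is a target, and $y_{N+1}=\gamma y_N+(1-\gamma)y^\circ$ for every $\gamma$. Hence $K_0\subseteq X(y_0)\subseteq\X_N$. Lemma~\ref{lem:contain} gives $X(y^\circ)\subseteq K_N+\eta\B$.
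\end{proof}

Parts (i) and (ii) of Theorem~\ref{thm:main} then apply from every $x_0\in K_0$. The feedback that generates the sets $K_k$ may be discontinuous. Apart from the target, only the assignment of reference points to cells depends on the tube. There are finitely many assignments, and one is selected before operation starts. We do not claim that this selection can be made efficiently.

\section{Examples}\label{sec:examples}

Both examples are analytical. The first isolates the effect of the configuration constraint, and the second that of the subdivision.

\textit{A linear family.} For orthonormal vectors $a,c\in\R^n$, let $\mathbb K=\conv\big(\{\pm c\}\cup(\B\cap c^\perp)\big)$ and consider
\begin{equation}\label{eq:test}
x_{t+1}=\tfrac12(a^\top x_t)\,c+w_t,\qquad \W=[-a,a],\qquad \X=[-a,a]+\mathbb K .
\end{equation}
With $h=0$, the envelope \eqref{eq:env} is exact. Here $D=4$. Since $|a^\top x|\le2$ on $\X$, we have $\X_\infty=\X$. The hypothesis of Theorem~\ref{thm:main}(iv) holds with $\widehat K=[-a,a]+\frac58[-c,c]$ and $\rho=\frac14$. Indeed, $\B\subseteq\sqrt2\,\mathbb K$ and $\frac58+\frac{\sqrt2}4<1$ give $\widehat K+\rho\B\subseteq\X$, and $|a^\top x|\le\frac54$ on $\widehat K+\rho\B$. We also note that
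\begin{equation}\label{eq:suppX}
\sigma_\X(c+\zeta)=|a^\top\zeta|+\max\{1,\|\zeta\|\}\qquad\text{for }\zeta\perp c .
\end{equation}

Take $n=3$, $c=(0,0,1)$, $a=(1,1,0)/\sqrt2$ and $b=(1,-1,0)/\sqrt2$, and use the grid template. By Remark~\ref{rem:size}, our scheme has a target for $m\ge23$. For $\gamma\ge31/32$, its feasible region tends to $\X$ as $m$ and $N$ grow.

In contrast, a configuration triple that induces the same template admits no target for any $m$. Suppose that $X$ were such a target set. It contains a successor with $w=a$, hence a point with $a^\top x=1$, and hence the segment $\frac12c+[-a,a]$. So $\sigma_X(c\pm a)\ge\frac32$, while $\sigma_X(c\pm b)\le1$ by \eqref{eq:suppX}. By \eqref{eq:linear}, the function $\sigma_X(\zeta_1,\zeta_2,1)$ is affine on each square of a grid on $[-1,1]^2$. Its mixed second difference therefore vanishes on every axis-parallel rectangle in $[-1,1]^2$. This gives the contradiction
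\[
3\le\sigma_X(c+a)+\sigma_X(c-a)=\sigma_X(c+b)+\sigma_X(c-b)\le2 .
\]

\textit{A scalar nonlinear system.} Let $x_{t+1}=x_t^2+u_t+w_t$, with $\X=[-2,2]$, $\U=[-4,4]$ and $\W=[-1,1]$. The scheme of~\cite{source} has no target for any DC decomposition or reference point. Indeed, a target $[p-r,p+r]$ would be invariant under the affine interpolation $u(x)$ of its endpoint inputs. The function $\phi(x)=x^2+u(x)$ would then satisfy $|\phi-p|\le r-1$ on this interval. Hence
\[
2r^2=\phi(p+r)+\phi(p-r)-2\phi(p)\le4(r-1),
\]
which has no real solution.

Now take $g=x^2+u$ and $h=0$. Split the cross-section $[-r,r]$ at its midpoint, and use the reference states $\bar x=-1$ and $\bar x=1$ on the left and right cells. At each cell endpoint $x$, apply $u=-x^2+\frac12(x-\bar x)^2\in\U$. For $r\le2$ we have $|x-\bar x|\le1$, so the envelope lies in $[-\frac32,\frac32]$. Thus $[-\frac32,\frac32]$ is a target set, and \eqref{eq:mpc} is feasible on all of $\X$ with $N=0$ and $\gamma=0$.

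\subsection{Computational Aspects}

In the stationary design, each stage has $\fe+(n+n_u)\ve$ variables, compared with $\fe+n_u\ve$ in~\cite{source}. For the envelope used there, both schemes have $\pe\fe\ve$ propagation inequalities per stage and the same number of state and input constraints. The rows of $E$ are replaced by the $\sum_j|J_j|$ inequalities \eqref{eq:dom}, each of which involves $n+1$ variables. The comparison therefore comes down to how large $\fe$ and $\ve$ must be.

Call a template \emph{$\eps$-accurate} for a scheme if, for every system \eqref{eq:test}, some horizon, contraction factor $\gamma$ and target give a feasible region $\X_N$ with $\X_\infty\subseteq\X_N+\eps\B$. All these systems have $D=4$ and $\rho=\frac14$. Hence a grid template of size $O(\eps^{-(n-1)})$ is $\eps$-accurate for the stationary design.

\begin{thm}\label{thm:lower}
For each $n\ge2$ there are $\kappa_n,\eps_n>0$ such that the following hold for $0<\eps<\eps_n$.
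\begin{enumerate}[label=(\roman*)]
\item A cover template that is $\eps$-accurate for the stationary design has $\min\{\fe,\ve\}\ge\kappa_n\eps^{-(n-1)}$.
\item A configuration triple that is $\eps$-accurate for the scheme of~\cite{source} has $\fe\ge\kappa_n\eps^{-(n-1)}$ and
\[
\ve\ge\kappa_n\,\eps^{-(2n-3)}\big(\log(1/\eps)\big)^{-(n-2)} .
\]
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:lower}. In dimension three, $O(\eps^{-2})$ points suffice for our scheme, while CC-TMPC needs at least of order $\eps^{-3}/\log(1/\eps)$ vertices. In dimension two the orders agree, in line with the fact that planar facet matrices have a single maximal configuration~\cite[Prop.~1]{HMV26}. Both bounds concern templates fixed in advance, and a template adapted to one system can be smaller. We do not claim that the exponent in (ii) is sharp.

\section{Conclusions}\label{sec:concl}

Convex tube MPC for DC systems does not need a fixed face configuration. Linear domination constraints preserve recursive feasibility and convergence, and they retain every state that is feasible for the configuration-constrained scheme. Under a strict invariance condition, the feasible region approaches the maximal RCI set of the convexified model at the best rate available to system-independent cover templates. Cellwise envelopes extend the guarantees to convex tubes of the nonlinear system that have a positive margin.

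Two questions left open here are how to select the cellwise reference points efficiently and how to treat nonconvex cross-sections. The running time of the scheme also remains to be evaluated numerically.

\appendix
\section{Lower Bounds on the Template Size}\label{app:lower}

We prove Theorem~\ref{thm:lower}. Implied constants depend only on $n$, and $\eps$ is assumed small in terms of $n$. In case (ii) we use the cover template of Lemma~\ref{lem:induced}. We count only full-dimensional cones $C_j$. Their union is closed and dense, so they cover $\R^n$.

\textit{A necessary condition.} Fix orthonormal $a,c$. Since $2a\in\X_\infty$, some feasible state $x$ has $a^\top x\ge2-\eps$. Let $y=y_1$ in a feasible solution for $x$. Then $X(y)$ contains $\frac12(a^\top x)c+[-a,a]$, so
\begin{equation}\label{eq:below}
\sigma_{X(y)}(c+\zeta)\ge1-\eps+|a^\top\zeta|\qquad\text{for }\zeta\perp c .
\end{equation}
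By Lemma~\ref{lem:shift}, $y$ is dominated by points $v_j\in\X$, and hence $X(y)\subseteq\X$. In case (ii) we also have $y\in\mathcal E$. This is a constraint of the problem when $N\ge1$, and it follows from convexity of $\mathcal E$ when $N=0$.

\textit{Proof of (i).} Suppose that $C_j$ contains two vectors at an angle $2\varphi\in(0,\pi)$. Choose orthonormal $a,c$ with $c\pm(\tan\varphi)a\in C_j$. Apply Lemma~\ref{lem:contain} and \eqref{eq:below} to both vectors and average:
\[
1=\sigma_\X(c)\ge c^\top v_j\ge1-\eps+\tan\varphi .
\]
So every full-dimensional $C_j$ has angular diameter at most $2\eps$. The unit sphere is therefore covered by $\ve$ caps of angular radius $2\eps$. It is also covered by the $\fe$ caps of this radius centered at the rows of $F$. Each cap has area $O(\eps^{n-1})$, which proves (i). The same argument gives the bound on $\fe$ in (ii), and all of (ii) when $n=2$.

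\textit{Proof of (ii) for $n\ge3$.} Fix a unit vector $c$. We show that many cones lie near $c$. In Steps 1--3, all vectors and subdifferentials are taken in $c^\perp$, which is covered by the closed convex sets $Z_j=\{\zeta\mid c+\zeta\in C_j\}$.

\textit{Step 1: averaging.} Take a finite $\eps$-net of the unit sphere of $c^\perp$. For a unit vector $a$, let $y_a\in\mathcal E$ be the offset vector found above for the first net point within $\eps$ of $a$. Put $\psi_a(\zeta)=\sigma_{X(y_a)}(c+\zeta)-1$. By \eqref{eq:below} and \eqref{eq:suppX},
\begin{equation}\label{eq:psi}
\big|\psi_a(\zeta)-|a^\top\zeta|\big|\le2\eps\qquad\text{for }\|\zeta\|\le1 .
\end{equation}
Let $p_j(a)$ be the projection of $W_jy_a$ onto $c^\perp$. By \eqref{eq:linear}, $\psi_a$ is affine on $Z_j$ with slope $p_j(a)$, and $p_j(a)\in\partial\psi_a(\zeta)$ for all $\zeta\in Z_j$.

If $\zeta\in Z_j$ and $\|\zeta\|\le\frac12$, then every unit vector $b$ satisfies
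\[
\tfrac12b^\top p_j(a)\le\psi_a(\zeta+\tfrac12b)-\psi_a(\zeta)\le\tfrac12|a^\top b|+4\eps .
\]
For such $j$, it follows that
\begin{equation}\label{eq:needle}
p_j(a)\in[-a,a]+8\eps\B .
\end{equation}

Let $\mathbb E$ denote the average over a uniformly distributed unit vector $a$. Put $\Psi=\mathbb E\psi_a$, $\bar p_j=\mathbb Ep_j(a)$ and $\kappa=\mathbb E|a^\top b|>0$, where $b$ is any unit vector. By \eqref{eq:psi}, $|\Psi(\zeta)-\kappa\|\zeta\||\le2\eps$ on the unit ball. Moreover,
\begin{equation}\label{eq:subdiff}
\partial\Psi(\zeta)=\conv\{\bar p_j\mid\zeta\in Z_j\}.
\end{equation}
Indeed, each listed vector is a subgradient. Conversely, for every direction $q$, some $Z_j$ contains an initial segment of the ray from $\zeta$ along $q$. The directional derivative $\Psi'(\zeta;q)$ then equals $q^\top\bar p_j$.

\textit{Step 2: the averaged slopes are dense in a projection.} Fix a subspace $H\subset c^\perp$ of dimension $n-2$, with orthogonal projection $\Pi$. Let $s\in H$ with $\|s\|\le\kappa/2$, and let $\zeta$ minimize $\Psi(\zeta)-s^\top\zeta$ over $H\cap\B$. Comparison with the origin gives $\frac\kappa2\|\zeta\|-2\eps\le2\eps$, so
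\[
\|\zeta\|\le8\eps/\kappa\le\tfrac12 .
\]
By optimality, the line $\Pi^{-1}(s)$ meets $\partial\Psi(\zeta)$. Let $\bar p$ be an endpoint of the intersection. It is a boundary point of $\partial\Psi(\zeta)$ in $c^\perp$, so some unit vector $q$ satisfies $q^\top\bar p=\Psi'(\zeta;q)$. By \eqref{eq:subdiff},
\[
\bar p\in\conv\{\bar p_j\mid j\in I\},\qquad I=\{j\mid\zeta\in Z_j,\ q^\top\bar p_j=\Psi'(\zeta;q)\}.
\]
For $j\in I$, we have $q^\top p_j(a)\le\psi_a'(\zeta;q)$ for all $a$, and the two sides have the same average. They are therefore equal for almost every $a$.

Let $i,j\in I$. By \eqref{eq:needle}, $p_i(a)-p_j(a)=\omega a+r$ with $|\omega|\le2$ and $\|r\|\le16\eps$. For almost every $a$ this vector is orthogonal to $q$, so $|\omega|\,|q^\top a|\le16\eps$. Hence
\[
\|\bar p_i-\bar p_j\|\le r_\eps:=16\eps+\mathbb E\min\{2,\ 16\eps/|q^\top a|\}.
\]
By rotational symmetry, $r_\eps$ does not depend on $q$. As $\dim c^\perp\ge2$, the event $|q^\top a|\le\vartheta$ has probability $O(\vartheta)$. Thus
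\[
r_\eps\le16\eps+\int_0^2\min\{1,O(\eps/\omega)\}\,d\omega=O(\eps\log(1/\eps)).
\]
We conclude that $s=\Pi\bar p$ lies within $r_\eps$ of $\Pi\bar p_j$ for some $j$ such that $Z_j$ meets $(8\eps/\kappa)\B$.

\textit{Step 3: counting near $c$.} The balls of radius $r_\eps$ around these points $\Pi\bar p_j$ cover a ball of radius $\kappa/2$ in $H$. Comparing volumes shows that there are at least $(\kappa/(2r_\eps))^{n-2}$ such indices $j$. By the diameter bound from (i), each of the corresponding cones lies within the angle $\varphi_\eps=(8/\kappa+2)\eps$ of $c$.

\textit{Step 4: counting on the sphere.} There are $\Omega(\eps^{-(n-1)})$ unit vectors $c$ whose pairwise angles exceed $2\varphi_\eps$. The cones counted for different $c$ are distinct. Therefore
\[
\ve=\Omega\Big(\eps^{-(n-1)}\big(\eps\log(1/\eps)\big)^{-(n-2)}\Big),
\]
which is the bound in (ii). \qed

\end{document}
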